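\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Problem}{Problem}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\renewcommand{\S}{\mathcal S}
\newcommand{\X}{\mathcal X}
\renewcommand{\L}{\mathcal L}
\renewcommand{\d}{\mathrm d}
\newcommand{\erf}{\mathrm{erf}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\bb}{\boldsymbol}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bxh}{\hat{\boldsymbol{x}}}

\begin{document}

\title{\LARGE \bf A Stopping-Time Proof for Risk-Aware\\ Fixed-Time Control Lyapunov Functions}
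\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Black, Fainekos, Hoxha, and Panagou on risk-aware fixed-time control Lyapunov functions. The setting is a stochastic system with bounded, Lipschitz data, whose estimation error stays below a known level with probability at least $1-\delta$. A controller that keeps enforcing such a certificate, with design probability $\hat p_g$, is shown to make the goal set fixed-time stable with probability $\hat p_g(1-\delta)$. The proof uses only It\^o's formula for the stopped state estimate and Markov's inequality. It relies on two stated conventions for the Lipschitz constants, and it takes stability to mean confinement within some finite radius of the goal. The deadline, which the original statement leaves unspecified, is $T_g/((1-\hat p_g)(1-\delta))$, where $T_g$ is the nominal settling time. An example shows that the theorem becomes false if the deadline $T_g$, or stability at every radius, is demanded. A second example refutes the companion theorem on path-integral certificates.
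\end{abstract}

\section{Introduction}

A controller that must meet a deadline needs a settling-time bound that does not depend on the initial state. For deterministic systems, such bounds come from the theory of fixed-time stability (FxTS) \cite{polyakov}. For stochastic differential equations the settling time is random, and the Lyapunov criteria of \cite{yin,yu,yyk} bound its mean when the state is known.

Black, Fainekos, Hoxha, and Panagou \cite{black} asked instead for a prescribed probability of arrival, with feedback from a noisy state estimate. They introduced the risk-aware fixed-time control Lyapunov function (RA-FxT-CLF). Their main theorem \cite[Thm.~1]{black} states that it certifies FxTS with probability $\hat p_g(1-\delta)$, where $\hat p_g$ is a design parameter and $\delta$ bounds the probability of a large estimation error.

The argument in \cite{black}, the only one known to the author, first treats the true state. It uses the It\^o isometry, a Gaussian comparison, and the fixed-time theorem of \cite{yu}. It then passes to the estimate through a comparison of generators \cite[Lem.~3]{black}, whose proof is omitted. This route has gaps: an It\^o integral with a random integrand need not be Gaussian, and the comparison of generators can fail.

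None of these steps is needed. The certificate is a condition on the estimate, so it can be integrated along the estimate until the state arrives or the observer loses accuracy. The contributions are as follows:
\begin{enumerate}
\item a self-contained proof of \cite[Thm.~1]{black}, with the same certificate and probability and an explicit deadline, for bounded, Lipschitz data with constants read as in Remark~\ref{rem.constants} and stability read as in Definition~\ref{def.fxts};
\item the lower bound $2\hat p_g-1-\delta$ on the probability of arrival by the nominal time $T_g$, for systems in which the comparison of generators does hold; and
\item counterexamples to the deadline $T_g$ asserted within the original proof, to stability at every radius, and to the path-integral variant \cite[Thm.~2]{black}.
\end{enumerate}
The first item is proved in Section~\ref{sec.proof} and is independent of the other two.

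Both ingredients of the proof are known. Composing a Lyapunov function with the integral of its reciprocal decay rate goes back, for stochastic systems, at least to Yin et al.\ \cite{yin}. Lemma~\ref{lem.clock} below is a stopped version of the argument of Yu, Yin, and Khoo \cite[Thm.~1, Rem.~7]{yyk}. Applying It\^o's formula to the estimate, with a margin for its error, is the approach to barrier functions of Clark \cite{clark} and Yaghoubi et al.\ \cite{yaghoubi}. Here the two are joined by a stopping time, so there is no conditioning on the accuracy of the observer and no appeal to independence.

\section{Preliminaries and Problem Formulation}

Vectors carry the Euclidean norm and matrices the Frobenius norm. The distance from $\bx$ to a set $\S$ is $\|\bx\|_{\S}$. Gradients are row vectors, $s\wedge t=\min(s,t)$, $s_+=\max(s,0)$, and $\inf\emptyset=\infty$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. The filtration satisfies the usual conditions, and initial conditions are deterministic.

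\subsection{Mathematical Preliminaries}

As in \cite{black}, the plant and its output obey
\begin{equation}\label{eq.plant}
\begin{aligned}
\d\bx_t&=f(\bx_t,\bu_t)\d t+\sigma_x(\bx_t)\d\bb w_t,\\
\d\bb y_t&=h(\bx_t)\d t+\sigma_y(\bx_t)\d\bb v_t,
\end{aligned}
\end{equation}
where $\bb w$ and $\bb v$ are independent standard Wiener processes. The coefficients are continuous and are defined for states in $\X\subset\R^n$ and inputs in $\mathcal U$. The observer and controller are
\begin{equation}\label{eq.observer}
\begin{aligned}
\d\bxh_t&=f(\bxh_t,\bu_t)\d t+\bK_t\big(\d\bb y_t-h(\bxh_t)\d t\big),\\
\bu_t&=k(t,\bxh_t),
\end{aligned}
\end{equation}
with a progressively measurable gain satisfying $\|\bK_t\|\le\beta_K$. A solution is a continuous adapted pair $(\bx_t,\bxh_t)\in\X\times\X$, $t\ge0$, that satisfies these equations.

The goal set is $\S_g=\{\bx\in\X: V(\bx)\le0\}$. Here $V$ is $\mathcal C^2$ on a neighborhood of $\X$ and, for some $\alpha_1\in\mathcal K_\infty$,
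\begin{equation}\label{eq.alpha}
\alpha_1(\|\bx\|_{\S_g})\le V(\bx),\qquad \bx\in\X\setminus\S_g.
\end{equation}
The upper bounds on $V$ assumed in \cite{black} will not be needed.

\begin{Assumption}\label{ass.error}
There are $\epsilon_0,\epsilon>0$ and $\delta\in(0,1)$ such that, whenever $\|\bx_0-\bxh_0\|\le\epsilon_0$,
\[
\P\Big\{\sup_{t\ge0}\|\bx_t-\bxh_t\|\le\epsilon\Big\}\ge1-\delta.
\]
The observer is always initialized within $\epsilon_0$ of the state.
\end{Assumption}

When the state is $\bx$ and the estimate is $\bz$, the second-order term in It\^o's formula for $V(\bxh_t)$ is
\[
Q_t(\bx,\bz)=\tfrac12\Tr\big(\sigma_y(\bx)^\top\bK_t^\top\nabla^2V(\bz)\bK_t\sigma_y(\bx)\big).
\]

\begin{Assumption}\label{ass.lip}
On the set of points of $\X$ within distance $\epsilon$ of $\X\setminus\S_g$, and uniformly in $\bu\in\mathcal U$, the functions $f,\sigma_x,\sigma_y,\nabla V,\nabla^2V$ have bounds $\beta_{(\cdot)}$. These functions, as well as $h$ and $V$, have Lipschitz constants $\lambda_{(\cdot)}$ there. On the same set, $\lambda_p$ is a Lipschitz constant of $\frac12\Tr(\sigma_x^\top\nabla^2V\sigma_x)$, and $\lambda_q$ is one of $\bz\mapsto Q_t(\bz,\bz)$, chosen so that
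\begin{equation}\label{eq.lq}
|Q_t(\bx,\bz)-Q_t(\bz,\bz)|\le\lambda_q\|\bx-\bz\|.
\end{equation}
\end{Assumption}

\begin{Remark}\label{rem.constants}
This is \cite[Assumption~2]{black} with two conventions. First, the constants must be valid at the estimate as well as at the state. They are listed in \cite{black} for $\X\setminus\S_g$, but are applied there at both points.

Second, \eqref{eq.lq} is not written in \cite{black}, whose formula for the observer generator has $\sigma_y(\bxh)$ in place of $\sigma_y(\bx)$. It holds for the constant that the product rule gives,
\[
\lambda_q=\beta_K^2\beta_{\sigma_y}\big(\beta_{\nabla^2V}\lambda_{\sigma_y}+\tfrac12\beta_{\sigma_y}\lambda_{\nabla^2V}\big),
\]
since $\Tr(A^\top HA-B^\top HB)=\Tr((A-B)^\top H(A+B))$ for symmetric $H$. If $\sigma_y$ is constant or $V$ is quadratic, it holds for every Lipschitz constant of $Q_t(\bz,\bz)$. A smaller constant that violates \eqref{eq.lq} is covered only under the extra hypothesis of Proposition~\ref{prop.nominal}.
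\end{Remark}

\subsection{Problem Formulation}

Let $\tau=\inf\{t\ge0:\bx_t\in\S_g\}$ be the arrival time. The following collects \cite[Defs.~2 and 3]{black}.

\begin{Definition}\label{def.fxts}
The set $\S_g$ is \textbf{fixed-time stable with probability $p_g$} ($p_g$-FxTS) if both of the following hold.
\begin{enumerate}
\item[i)] For each $p\in(0,1)$ there are $\chi(p),\psi\in(0,\infty)$ such that $\|\bx_0\|_{\S_g}\le\psi$ implies
\[
\P\Big\{\sup_{t\ge0}\|\bx_t\|_{\S_g}\le\chi(p)\Big\}\ge1-p.
\]
\item[ii)] There is $T_{max}<\infty$ such that $\P\{\tau\le T_{max}\}\ge p_g$ for every $\bx_0\in\X$.
\end{enumerate}
\end{Definition}

Under ii), $\tau\wedge T_{max}$ serves as the finite settling time required in \cite{black}. Clause i) is phrased there in terms of pairs $(p,\chi(p))$. It is read here with the radius tied to the probability, as in the one place where \cite{black} verifies the clause directly (the proof of its Theorem~2). Section~\ref{sec.ex1} shows that the theorem is false if every radius is required.

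\begin{Problem}
Under Assumptions~\ref{ass.error} and \ref{ass.lip}, show that enforcing the certificate of \cite{black} makes $\S_g$ FxTS with probability $\hat p_g(1-\delta)$, and find a valid $T_{max}$.
\end{Problem}

\section{Risk-Aware Fixed-Time Stabilization}

Fix $c_1,c_2>0$ and $0<\gamma_1<1<\gamma_2$, and put
\[
g(y)=c_1y^{\gamma_1}+c_2y^{\gamma_2},\quad
T_g=\frac1{c_1(1-\gamma_1)}+\frac1{c_2(\gamma_2-1)}.
\]
The certificate involves the quantities
\begin{align*}
\bar\L_tV(\bz,\bu)&=\nabla V(\bz)f(\bz,\bu)+\lambda_h\epsilon\|\nabla V(\bz)\bK_t\|\\
&\qquad+Q_t(\bz,\bz),\\
\lambda_{\L V}&=\beta_f\lambda_{\nabla V}+\beta_{\nabla V}(\lambda_f+\beta_K\lambda_h)+\lambda_p+\lambda_q.
\end{align*}

\begin{Definition}[{\cite[Def.~4]{black}}]\label{def.clf}
The function $V$ is a \textbf{RA-FxT-CLF} if there is $\hat p_g\in(\pi_g,1)$ such that, at all times and on every sample path,
\begin{equation}\label{eq.cert}
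\inf_{\bu\in\mathcal U}\bar\L_tV(\bz,\bu)\le-g\big(V(\bz)+r\big)-\epsilon\lambda_{\L V}
\end{equation}
for all $\bz\in\X$ with $V(\bz)+r>0$. Here
\begin{gather*}
r=b+\epsilon\lambda_V,\qquad b=\vartheta\sqrt{2T_g}\,\erf^{-1}(2\hat p_g-1),\\
\vartheta=\sup_{V>-r}\|\nabla V\sigma_x\|,\quad
\pi_g=\tfrac12+\tfrac12\erf\Big(\frac{\epsilon\lambda_V}{\vartheta\sqrt{2T_g}}\Big).
\end{gather*}
\end{Definition}

The formula for $\pi_g$ presupposes $\vartheta>0$, and $\hat p_g>\pi_g\ge\frac12$, so $b>0$. A controller \emph{enforces} \eqref{eq.cert} if $\bar\L_tV(\bxh_t,\bu_t)$ is at most the right side of \eqref{eq.cert} at $\bz=\bxh_t$ whenever $V(\bxh_t)+r>0$.

\subsection{Risk-Aware Fixed-Time CLF}\label{sec.proof}

The proof rests on the following scalar fact.

\begin{Lemma}\label{lem.clock}
Let $\d Y_t=D_t\,\d t+\d M_t$, where $M$ is a continuous local martingale. Let $\nu$ be a stopping time and let $b>0$. If $Y_t\ge b$ and $D_t\le-g(Y_t)$ for all $t<\nu$, then $\E[\nu]\le T_g$.
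\end{Lemma}

\begin{proof}
Assume $Y_0\ge b$, since otherwise $\nu=0$. The function $F(y)=\int_0^y\d s/g(s)$ is smooth and concave on $(0,\infty)$, and
\[
0\le F\le\int_0^1\frac{\d s}{c_1s^{\gamma_1}}+\int_1^\infty\frac{\d s}{c_2s^{\gamma_2}}=T_g.
\]
Since $F'(Y_t)D_t\le-1$ before $\nu$ and $F''\le0$, It\^o's formula gives
\begin{equation}\label{eq.clock}
t\wedge\nu+F(Y_{t\wedge\nu})\le T_g+N_t,\quad N_t=\int_0^{t\wedge\nu}\frac{\d M_s}{g(Y_s)}.
\end{equation}
The local martingale $T_g+N$ is therefore nonnegative, and hence a supermartingale. Thus $\E[t\wedge\nu]\le T_g$. Let $t\to\infty$.
\end{proof}

\begin{Theorem}\label{thm.main}
Let Assumptions~\ref{ass.error} and \ref{ass.lip} hold, let $V$ be a RA-FxT-CLF, and let the controller enforce \eqref{eq.cert} for $t\ge0$. Then, for every $\bx_0\in\X$ and $t>0$,
\begin{equation}\label{eq.tail}
\P\{\tau\le t\}\ge1-\delta-T_g/t.
\end{equation}
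Moreover, $\S_g$ is $p_g$-FxTS in the sense of Definition~\ref{def.fxts}, with
\[
p_g=\hat p_g(1-\delta),\qquad T_{max}=\frac{T_g}{(1-\hat p_g)(1-\delta)}.
\]
\end{Theorem}

\begin{proof}
Put
\begin{gather*}
\rho=\inf\{t\ge0:\|\bx_t-\bxh_t\|>\epsilon\},\\
\nu=\tau\wedge\rho,\qquad Y_t=V(\bxh_t)+r.
\end{gather*}
For $t<\nu$ the error is at most $\epsilon$ and $V(\bx_t)>0$, so
\[
Y_t\ge V(\bx_t)-\epsilon\lambda_V+r>b.
\]
For the same $t$, the drift of $Y$ satisfies
\begin{align*}
D_t&=\nabla V(\bxh_t)\big[f(\bxh_t,\bu_t)+\bK_t(h(\bx_t)-h(\bxh_t))\big]\\
&\qquad+Q_t(\bx_t,\bxh_t)\\
&\le\bar\L_tV(\bxh_t,\bu_t)+\epsilon\lambda_q\;\le\;-g(Y_t).
\end{align*}
The first inequality uses the Lipschitz bound on $h$ and \eqref{eq.lq}. The second uses \eqref{eq.cert} and $\lambda_q\le\lambda_{\L V}$. Lemma~\ref{lem.clock} now gives $\E[\nu]\le T_g$. By Assumption~\ref{ass.error} and Markov's inequality,
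\[
\P\{\tau>t\}\le\P\{\rho<\infty\}+\P\{\nu>t\}\le\delta+T_g/t.
\]
This is \eqref{eq.tail}, and $t=T_{max}$ yields clause ii).

For clause i), let $\bz\in\X\setminus\S_g$. By \eqref{eq.cert} and Assumption~\ref{ass.lip},
\[
g(V(\bz))\le-\inf_{\bu}\bar\L_0V(\bz,\bu)\le C,
\]
where $C=\beta_{\nabla V}\beta_f+\frac12\beta_K^2\beta_{\sigma_y}^2\beta_{\nabla^2V}$. By \eqref{eq.alpha}, every point of $\X$ lies within $\chi=\alpha_1^{-1}(g^{-1}(C))$ of $\S_g$. This radius serves for all $p$ and $\psi$.
\end{proof}

\begin{Remark}
The last paragraph shows that clause i) carries little information under the hypotheses of \cite{black}: bounded data and \eqref{eq.cert} already confine the state space. Before arrival, more can be said. For $\bx_0\notin\S_g$, the process $Y_{t\wedge\nu}-b$ is a nonnegative supermartingale that dominates $V(\bx_t)$ for $t<\nu$. The maximal inequality then gives, for every $c>0$,
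\[
\P\Big\{\sup_{t<\tau}V(\bx_t)\ge c\Big\}\le\delta+\frac{V(\bx_0)+2\epsilon\lambda_V}{c}.
\]
\end{Remark}

\subsection{Control Design for a Given Deadline}

The bound \eqref{eq.tail} uses the controller only on $[0,t]$, as one sees by applying Lemma~\ref{lem.clock} to $\nu\wedge t$. On a given operating interval $[0,T]$, the probability $\hat p_g(1-\delta)$ is therefore attained by enforcing a certificate whose gains satisfy $T_g\le(1-\hat p_g)(1-\delta)T$.

Theorem~\ref{thm.main} used only the sign of $b$. Its value matters at the deadline $T_g$, provided that the generator of the true state,
\[
\L V=\nabla Vf+\tfrac12\Tr(\sigma_x^\top\nabla^2V\sigma_x),
\]
can be compared with $\bar\L_tV$.

\begin{Proposition}\label{prop.nominal}
Keep the hypotheses of Theorem~\ref{thm.main}, except possibly \eqref{eq.lq}. Suppose that, with probability at least $1-\delta$, both
\begin{equation}\label{eq.compare}
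\begin{gathered}
\|\bx_t-\bxh_t\|\le\epsilon,\\
\L V(\bx_t,\bu_t)\le\bar\L_tV(\bxh_t,\bu_t)+\epsilon\lambda_{\L V}
\end{gathered}
\end{equation}
hold for all $t<\tau$. Then the conclusions of Theorem~\ref{thm.main} hold, and
\[
\P\{\tau\le T_g\}\ge2\hat p_g-1-\delta.
\]
\end{Proposition}

\begin{proof}
See the Appendix.
\end{proof}

The same proof covers exact state feedback, where $\bxh=\bx$, $\epsilon=\delta=0$, and $\L$ replaces $\bar\L_t$. In that case \eqref{eq.compare} is automatic, and $\beta_{\sigma_x}$ replaces $\beta_K\beta_{\sigma_y}$ in $C$.

\section{Analytical Case Studies}

Two examples mark the limits of Theorem~\ref{thm.main}. In both, measurement noise lowers $V$ at the estimate while the state stands still. Subscripts $1$ and $2$ now denote coordinates. Let
\begin{gather*}
\X=\{\bx\in\R^2:x_1\le3\},\qquad V(\bx)=x_1-1-x_2^2,\\
f(\bx,u)=(u,0)^\top,\qquad \mathcal U=[-\bar u,0],\\
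\sigma_x(\bx)=\mathrm{diag}\big((a-|x_1-1|)_+,\,0\big),\qquad 0\le a\le1.
\end{gather*}
The output is scalar, with $h=0$ and $\sigma_y=1$. The gain is $\bK_t=(0,\kappa)^\top$ for $t<t_*$ and zero afterward.

The state and the estimate both remain in $\X$, because their first coordinates are nonincreasing wherever they exceed $2$. The origin is an equilibrium for $u=0$ and is interior to $\S_g$. The set $\X\setminus\S_g$ is bounded, and $\|\bx\|_{\S_g}\le V(\bx)\le3\|\bx\|_{\S_g}$ on it. Also $V\le2$ on $\X$. Assumption~\ref{ass.lip} holds with $\lambda_f=\lambda_h=\lambda_q=0$ and $\lambda_{\L V}\le2\bar u+2a$, whether $\lambda_p$ is the least constant $0$ or the product-rule constant $2a$. Finally,
\[
\L V=u,\qquad \bar\L_tV=u-\kappa^2\,\mathbf 1_{\{t<t_*\}}.
\]

\subsection{The Nominal Deadline and Small Radii}\label{sec.ex1}

Fix any $T\ge T_g$. Take $t_*=T$ and $\bar u=\kappa^2=2g(5)+1$. Apply $u=0$ before time $T$ and $u=-\bar u$ from then on. Let $\epsilon=1/4$ and $\epsilon_0=1/12$, for which $\lambda_V=4$ is valid.

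For $a>0$ one has $\vartheta=a$. Choose $\hat p_g$ so that $b=2$. Then $\hat p_g>\pi_g$, because $b>\epsilon\lambda_V=1$, and $r=3$. At all times,
\[
\bar\L_tV=-\bar u=-g(5)-\tfrac12(\bar u+1)\le-g(5)-\epsilon\lambda_{\L V}.
\]
Since $V+r\le5$ on $\X$, the controller enforces \eqref{eq.cert}.

It remains to check Assumption~\ref{ass.error}. The error differs from its initial value by $(m_t,-\kappa v_{t\wedge T})$, where $m$ is the martingale part of $x_1$. These two components are independent because the input is deterministic. The second stays in $[-\frac1{12},\frac1{12}]$ with some probability $\eta>0$.

After time $T$ the coordinate $x_1\le3$ has drift $-\bar u$. By optional stopping it reaches $(-\infty,0]$ within mean time $3/\bar u$, and there its noise vanishes for good. Hence $\E\langle m\rangle_\infty\le a^2(T+3/\bar u)$. For small $a$, Doob's inequality gives $\P\{\sup_t|m_t|\le\frac1{12}\}\ge\frac12$ for every initial condition. Assumption~\ref{ass.error} thus holds with $\delta=1-\eta/2$, which may be close to one.

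All hypotheses of Theorem~\ref{thm.main} are met. Yet from $\bx_0=(3,0)$ the state does not move on $[0,T]$, so
\[
\P\{\tau\le T\}=0<\hat p_g(1-\delta).
\]
In general, therefore, $T_{max}$ cannot be taken to be $T_g$, nor can it be placed in $[0,T]$ merely because $T_g\le T$. On $[0,T)$ one also has $\L V-\bar\L_tV=\bar u>\epsilon\lambda_{\L V}$, contrary to \cite[Lem.~3]{black}.

Now start from $\bx_0=(1,0)\in\S_g$. Then $x_2\equiv0$, and $x_1$ is a bounded, nonconstant martingale on $[0,T]$. It exceeds $1$ at time $T$ with positive probability, so there are $\chi,p>0$ with $\P\{\|\bx_T\|_{\S_g}>\chi\}>p$. Since $\|\bx_0\|_{\S_g}=0$, no $\psi$ works for this pair. Stability at every radius fails.

\subsection{The Path-Integral Certificate}

The second certificate of \cite[Def.~5]{black} requires $\inf_{\bu}\bar\L_tV(\bxh_t,\bu)\le-g(W_t)$ on $[0,T]$, where
\begin{align*}
W_t&=\int_0^t\bar\L_sV(\bxh_s,\bu_s)\,\d s+\zeta\sqrt{2T}\,\erf^{-1}(\hat p_g)\\
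&\qquad+\gamma_V+\epsilon T\lambda_{\L V}.
\end{align*}
Here $\gamma_V$ bounds $V(\bx_0)$ and $\zeta$ is a supremum of $\|\nabla V\sigma_x\|$. Theorem~2 of \cite{black} asserts that this certificate also gives FxTS with probability $\hat p_g(1-\delta)$.

Take $a=\bar u=0$, $\gamma_V=2$, $\kappa^2=g(2)$, and $t_*=2/g(2)$. Then $\zeta=\lambda_{\L V}=0$ and $W_t=(2-g(2)t)_+$. The requirement holds for every $\hat p_g$, because
\[
\bar\L_tV=-g(2)\,\mathbf 1_{\{t<t_*\}}\le-g(W_t).
\]
Since $\kappa^2t_*=2$, Doob's inequality verifies Assumption~\ref{ass.error} for any $\delta\in(0,1)$ with $\epsilon=\epsilon_0+\sqrt{2/\delta}$. But $f=0$ and $\sigma_x=0$, so a state outside $\S_g$ never reaches it. That theorem is false as stated, whatever the deadline.

\section{Conclusion}

The RA-FxT-CLF theorem of \cite{black}, read as in Remark~\ref{rem.constants} and Definition~\ref{def.fxts}, follows from one estimate: the mean time until the state arrives or the observer loses accuracy is at most $T_g$. The resulting deadline is longer than $T_g$, and the hypotheses do not permit $T_g$ itself. The example showing this does not have small $\delta$. The best deadline for highly reliable observers is not determined here.

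\appendices
\section{Proof of Proposition~\ref{prop.nominal}}

Let $\rho$ be the infimum of the times $t<\tau$ at which \eqref{eq.compare} fails. It is a stopping time with $\P\{\rho<\infty\}\le\delta$. Put $\nu=\tau\wedge\rho$ and $Y_t=V(\bx_t)+b$. For $t<\nu$ one has $b<Y_t\le V(\bxh_t)+r$, so the drift of $Y$ satisfies
\[
\L V(\bx_t,\bu_t)\le-g\big(V(\bxh_t)+r\big)\le-g(Y_t).
\]
Lemma~\ref{lem.clock} applies, and the rest of the proof of Theorem~\ref{thm.main} is unchanged.

On the event $\{\nu>T_g\}$, inequality \eqref{eq.clock} gives $N_{T_g}\ge F(b)\ge b/g(b)$. The continuous local martingale $Z=g(b)N$ starts at zero. It satisfies $\langle Z\rangle_{T_g}\le\vartheta^2T_g$, because $g(Y_t)\ge g(b)$ and $\|\nabla V(\bx_t)\sigma_x(\bx_t)\|\le\vartheta$ before $\nu$.

By the Dambis--Dubins--Schwarz theorem \cite[Ch.~V, Sec.~1]{ry}, $Z_t=B_{\langle Z\rangle_t}$ for a standard Brownian motion $B$, possibly on an enlarged probability space. The reflection principle \cite[Ch.~III, Sec.~3]{ry} then gives
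\begin{align*}
\P\{\nu>T_g\}&\le\P\Big\{\sup_{s\le\vartheta^2T_g}B_s\ge b\Big\}\\
&=1-\erf\Big(\frac{b}{\vartheta\sqrt{2T_g}}\Big)=2(1-\hat p_g).
\end{align*}
Hence $\P\{\tau>T_g\}\le\delta+2(1-\hat p_g)$. \hfill$\square$

\end{document}
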